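# Orthogonal Regression on Manifolds: An Optimal Recovery Condition and Non-Uniform Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when minimizing a sum of absolute residuals over a submanifold of the sphere recovers the normal vector of a hyperplane from data with outliers. The known guarantees restrict the curvature of the manifold against the inliers, and they are weak unless the outliers are nearly uniform on the whole sphere. We give a strictly weaker condition with no curvature term, and prove that it is the best possible for the outlier statistics it uses. For independent outliers with an arbitrary distribution, we prove a dimension-free criterion. Under mild non-degeneracy, the number of outliers that $N$ inliers tolerate is either linear in $N$, with an exact constant, or of order $N^2$. On the essential manifold with uniform mismatches it is of order $N^2$, whereas the earlier conditions and the relaxation to the sphere both fail at $10N$. A data-driven rescaling of the manifold gives quadratic tolerance for shuffled correspondences from any scene distribution with a density.

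## 1 Introduction

Let $\mathcal Y\in\mathbb R^{D\times L}$ have unit columns. Suppose that $N$ of them, the *inliers*, are orthogonal to an unknown point $b^*$ of a manifold $\mathcal M\subset\mathbb S^{D-1}$. The other $M=L-N$ are *outliers*. We study

$$\min_b\ f(b):=\|\mathcal Y^\top b\|_1\quad\text{s.t.}\quad b\in\mathcal M,\tag{P}$$

and say that (P) *recovers* $b^*$ if every global minimizer is $\pm b^*$.

The problem was posed in this generality in *Outlier-Robust Orthogonal Regression on Manifolds*, cited below as [OR]. Theorems 1 and 2 of that paper guarantee recovery when the inliers are spread along $\mathcal M$, the manifold bends little against them, and the outliers are few or evenly spread over the sphere. Two instances show what these results leave open.

**The Sphere.** For $\mathcal M=\mathbb S^{D-1}$, (P) is dual principal component pursuit (Tsakiris & Vidal, 2018). It tolerates on the order of $N^2$ uniform outliers (Zhu et al., 2018), because their expected cost is the same for every $b$. That analysis does not determine the tolerance for other distributions.

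**The Essential Manifold.** A correspondence $(z,z')\in\mathbb S^2\times\mathbb S^2$ between two views gives the data point $\operatorname{vec}(zz'^\top)$. The unknown lies in

$$\mathcal M_E=\{UJV^\top/\sqrt2:\ U,V\in\mathbb{SO}(3)\},\qquad J=\operatorname{diag}(1,1,0).$$

Every outlier is now a rank-one matrix, so the outliers cannot be uniform on $\mathbb S^8$. Experiments in [OR] indicate that optimizing over $\mathcal M_E$ is more robust than optimizing over $\mathbb S^8$. Probabilistic guarantees and the specialization to $\mathcal M_E$ are left open there.

**Contributions.**

- *Landscape:* We give a recovery condition that is implied by those of [OR] (Theorem 1), together with a converse (Theorem 2). On the essential and rotation manifolds, the curvature term can be deleted from Theorem 1 of [OR] (Corollary 3).
- *Random outliers:* We locate the recovery threshold for an arbitrary outlier distribution, with an error independent of $D$ (Theorem 4). This gives a dichotomy between linear and quadratic tolerance (Corollary 5).
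- *Essential matrices:* We prove that the manifold constraint raises the tolerance to uniform mismatches from at most $10N$ to order $N^2$ (Theorem 6). After rescaling the manifold, uniformity is no longer needed (Theorem 7).

## 2 Prior Art: Exact Recovery by $\ell^1$ Minimization

**Deterministic Conditions.** The closest results are those of [OR], which extend the condition of Zhu et al. (2018) from the sphere to submanifolds. Both proofs exclude critical points near $b^*$ and compare objective values far from it. We compare values along paths in $\mathcal M$, which removes the curvature term. For subspace recovery without further constraints, Maunu et al. (2019) analyze the landscape and Lerman et al. (2025) prove global convergence of reweighted least squares. Lerman & Zhang (2026) establish a sharp transition for a different method, Tyler's estimator.

**Random Outliers.** Lerman & Zhang (2014) show that any fixed proportion of spherically symmetric outliers is tolerated in large samples. The quadratic bound of Zhu et al. (2018) also assumes uniform outliers. To handle all distributions, we prove a version of the contraction principle (Ledoux & Talagrand, 1991) for the absolute value that holds at all scales simultaneously. It rests on Talagrand's majorizing measure theorem and on the theorem of Bednorz & Latała (2014).

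**Geometric Vision.** Ding et al. (2020) apply the sphere relaxation to multiview problems, and Zhao (2022) minimizes robust losses over $\mathcal M_E$. It is classical that the normalization of an algebraic residual affects the estimate (Taubin, 1991; Hartley, 1997). Scoring a model against random correspondences is the idea behind *a contrario* estimation (Moisan & Stival, 2004). The rescaling in §5 draws on both ideas.

## 3 Formulation

### 3.1 Set up: Data Model, Assumptions, Notations

Unless stated otherwise, we assume the following.

**Assumption 1.** $\mathcal M$ is a smooth compact submanifold of $\mathbb S^{D-1}$, without boundary and of positive dimension, and $b^*\in\mathcal M$.

The inliers are $x_1,\dots,x_N$ and the outliers are $o_1,\dots,o_M$. We do not assume general position. Write $f=F+G$, where

$$F(b)=\sum_{j=1}^N|x_j^\top b|,\qquad G(b)=\sum_{j=1}^M|o_j^\top b|.$$

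**Notations.** Let $\theta(b)=\arccos|b^\top b^*|$ and $\mathcal M^\circ=\mathcal M\setminus\{\pm b^*\}$. Let $\Pi_b$ be the projection onto the tangent space $T_b\mathcal M$. The geodesic distance on $\mathcal M$ is $\operatorname{dist}$, and it is infinite between different components. Matrices are identified with their vectorizations. The $\varepsilon_j$ are independent uniform signs. The letters $C,c$ denote positive absolute constants.

### 3.2 The Existing Guarantees

The quantities of [OR] are

$$c_{\rm in}=\inf_{b\in\mathcal M^\circ}\frac{F(b)}{N\sin\theta(b)},\qquad \bar\Delta=c_{\rm out,max}-c_{\rm out,min}=\frac1M\Big(\max_{\mathbb S^{D-1}}G-\min_{\mathbb S^{D-1}}G\Big),$$

$$\bar\eta=\eta+\frac DM,\qquad\text{where}\quad \eta=\frac1M\sup_{b\in\mathcal M}\Big\|\Pi_b\sum_j\operatorname{sign}(o_j^\top b)o_j\Big\|_2 .$$

Its curvature term $\gamma_{{\rm in},\theta}$ is the largest norm of the projection of $g/N$ onto $(T_b\mathcal M)^\perp\cap b^\perp$, over $b\in\mathcal M$ with $\theta(b)\le\theta$ and $g\in\partial F(b)$. Put $\gamma_{\rm in}=\gamma_{{\rm in},\pi/2}$. Theorem 1 of [OR] gives recovery if

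$$\frac{M^2}{N^2}\big(\bar\Delta^2+\bar\eta^2\big)+\gamma_{\rm in}^2<c_{\rm in}^2.\tag{1}$$

The hypotheses of its Theorem 2 provide an angle $\theta_0\in(0,\pi/2]$ with

$$Nc_{\rm in}\sin\theta_0>M\bar\Delta,\qquad N^2\big(c_{\rm in}^2\cos^2\theta_0-\gamma_{{\rm in},\theta_0}^2\big)\ge M^2\bar\eta^2.\tag{2}$$

## 4 Theoretical Analysis

We introduce intrinsic quantities (§4.1), and then treat deterministic outliers (§4.2) and random outliers (§4.3). Proofs are in the Appendix.

### 4.1 Geometric Quantities

Let $\mathcal Z=\{b\in\mathcal M:F(b)=0\}$ be the set of models that fit every inlier. If $c_{\rm in}>0$, then $\mathcal Z=\mathcal M\cap\{\pm b^*\}$. Define

$$d(b)=\operatorname{dist}(b,\mathcal Z),\qquad \Delta=\frac1M\Big(\max_{\mathcal M}G-\min_{\mathcal M}G\Big),$$

$$\kappa=\sup_{b\in\mathcal M:\ 0<\theta(b)<\pi/2}\frac{\operatorname{dist}(b,\mathcal M\cap\{\pm b^*\})}{\tan\theta(b)}.$$

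*Remark 1.* Unlike $\gamma_{\rm in}$, the number $\kappa$ does not depend on the data. Also $\Delta\le\bar\Delta$. Restricting the outlier quantities to $\mathcal M$ is mentioned and set aside in Remark 4 of [OR]. Section 5 shows that this restriction can change the order of the tolerance.

### 4.2 Guarantees on Global Minimizers

We use the convention $\eta\cdot\infty=\infty$.

**Theorem 1.** *Every global minimizer of* (P) *lies in $\mathcal Z$ if*

$$F(b)>M\min\{\eta\,d(b),\ \Delta\}\qquad\text{for all }b\in\mathcal M\setminus\mathcal Z.\tag{3}$$

*Each of* (1) *and* (2) *implies* (3) *and $c_{\rm in}>0$.*

Thus Theorem 1 contains both exact recovery theorems of [OR]. It also applies when several models fit the inliers, a case in which $c_{\rm in}=0$. The next result shows that (3) cannot be relaxed.

**Theorem 2.** *Suppose $\mathcal M=-\mathcal M$. Fix the inliers and numbers $\lambda,\omega>0$ such that*

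$$F(b_0)<\min\{\lambda\,d(b_0),\ \omega\}\qquad\text{for some }b_0\in\mathcal M.$$

*Repeat each inlier $k$ times. For every sufficiently large $k$, there is a set of outliers in general position with $M\bar\eta<k\lambda$ and $M\bar\Delta<k\omega$ for which no global minimizer lies in $\mathcal Z$.*

If instead $F>\min\{\lambda d,\omega\}$ on $\mathcal M\setminus\mathcal Z$, Theorem 1 applies for every $k$ and every such set of outliers. Apart from cases of equality, (3) is therefore the exact large-sample criterion in terms of these two outlier statistics. This holds for every symmetric manifold and every configuration of inliers.

Condition (3) has a consequence of the same form as (1).

**Corollary 3.** *If $\kappa<\infty$, then* (P) *recovers $b^*$ whenever*

$$\frac{M^2}{N^2}\big(\Delta^2+\kappa^2\eta^2\big)<c_{\rm in}^2.\tag{4}$$

*Moreover, $\kappa=1$ for the sphere and its great subspheres, for $\mathbb{SO}(3)/\sqrt3$, and for $\mathcal M_E$.*

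*Example 1.* Let $\mathcal M$ be the unit circle in $\operatorname{span}(e_1,e_3)\subset\mathbb R^3$, let $b^*=e_3$, and let all inliers equal $(e_1+e_2)/\sqrt2$. Then $c_{\rm in}=\gamma_{{\rm in},\theta}=1/\sqrt2$ for all $\theta>0$, so (1) and (2) fail for every set of outliers. Since $\eta,\Delta\le1$, condition (4) holds for every set of fewer than $N/2$ outliers.

### 4.3 Outliers from an Arbitrary Distribution

Fix inliers with $c_{\rm in}>0$, and draw the outliers independently from any distribution $\nu$ on the sphere. Put $\psi(b)=\mathbb E|o^\top b|$ and

$$\rho=\sup_{b\in\mathcal M^\circ}\frac{G(b^*)-G(b)}{F(b)},\qquad \beta=\sup_{b\in\mathcal M^\circ}\frac{\psi(b^*)-\psi(b)}{F(b)/N}.$$

If $\rho<1$, then (P) recovers $b^*$. If $\rho>1$, then $b^*$ is not a minimizer. The deterministic number $\beta$ measures the bias of the outliers along $\mathcal M$.

For $b\in\mathcal M^\circ$, choose $\tilde b\in\{\pm b\}$ with $\tilde b^\top b^*\ge0$, and set

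$$v_b=\frac{\tilde b-b^*}{F(b)},\qquad \mathcal R=\mathbb E\sup_{b\in\mathcal M^\circ}\Big|\sum_{j=1}^M\varepsilon_j\,o_j^\top v_b\Big|.$$

**Theorem 4.** *Let $\mathcal M\ni b^*$ be any compact subset of the sphere with $\mathcal M^\circ\neq\emptyset$. For $t\ge1$, with probability at least $1-e^{-t}$,*

$$\Big|\rho-\beta\frac MN\Big|\le C\min\Big\{\sqrt t\,\mathcal R+\frac{t}{Nc_{\rm in}},\ \frac{\sqrt{tM}}{Nc_{\rm in}}\Big\}.$$

*In particular, if $b^*$ minimizes $\psi$ over $\mathcal M$ and $M\le c\,N^2c_{\rm in}^2/t$, then* (P) *recovers $b^*$ with this probability.*

*Remark 2.* The function $\psi$ is constant on $\mathcal M$ whenever a group of orthogonal maps preserves $\nu$ and acts transitively on $\mathcal M$. Such a $\nu$ can be far from uniform.

**Corollary 5.** *Fix $\mathcal M$, $b^*$ and $\nu$. Let $N\to\infty$ with $c_{\rm in}$ bounded away from zero.*

*(i) Suppose $b^*$ does not minimize $\psi$ over $\mathcal M$. Then $\beta$ stays between two positive constants. For each $\epsilon>0$, the probability of recovery tends to $1$ if $M\le(1-\epsilon)N/\beta$, and to $0$ if $M\ge(1+\epsilon)N/\beta$.*

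*(ii) Suppose $b^*$ minimizes $\psi$ over $\mathcal M$. Then the probability of recovery tends to $1$ if $M/N^2\to0$. Assume also that $\mathbb P(o^\top b^*=0)=0$ and that $s^2:=\mathbb E(o^\top v)^2>0$ for some unit $v\in T_{b^*}\mathcal M$. Then*

$$\mathbb P(b^*\text{ is a local minimizer})\le \frac{CN}{s\sqrt M},\tag{5}$$

*so the probability of recovery tends to $0$ if $M/N^2\to\infty$.*

## 5 Application: Robust Essential Matrix Estimation

Call an outlier $zz'^\top$ a *uniform mismatch* if $z$ and $z'$ are independent and uniform on $\mathbb S^2$.

**Theorem 6.** *Let $\mathcal M=\mathcal M_E$. Take any $N$ inlier correspondences and $M$ independent uniform mismatches.*

*(i) If $t\ge1$ and $M\le c\,N^2c_{\rm in}^2/t$, then* (P) *recovers $b^*$ with probability at least $1-e^{-t}$. For every $M$, the probability of recovery is at most $CN/\sqrt M$.*

*(ii) If $M\ge10N$, then with probability at least $1-2e^{-cM}$, conditions* (1) *and* (2) *both fail, and $b^*$ does not minimize $f$ over $\mathbb S^8$.*

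*Remark 3.* Suppose the scene points $p\in\mathbb R^3$ are i.i.d. with a density, and the views are $z\propto Rp+\mathbf t$ and $z'\propto p$ with $\mathbf t\ne0$. If $(Rp+\mathbf t)^\top Bp=0$ almost surely, this polynomial vanishes identically. Then $R^\top B$ is skew and $B^\top\mathbf t=0$, so $B$ is a multiple of $[\mathbf t]_\times R$, and hence of $b^*$. It follows that $\mathbb E|x^\top u|$ has a positive minimum over unit $u\perp b^*$. By the uniform law of large numbers, $\liminf_N c_{\rm in}>0$ almost surely. For such scenes the tolerance in (i) has order exactly $N^2$.

Cameras with a limited field of view do not produce uniform mismatches, and the linear regime of Corollary 5 may then apply. The bias can, however, be estimated from the data.

Let $(z_j,z_j')_{j\le L}$ be i.i.d. true correspondences with any distribution. As in the experiments of [OR], outliers arise by shuffling. We observe $(z_j,z'_{\pi(j)})$, where the unknown permutation $\pi$ is independent of the correspondences and has exactly $N$ fixed points. Define

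$$\psi(B)=\mathbb E|z_1^\top Bz_2'|,\qquad \hat\psi(B)=\frac1{L^2}\sum_{i,k=1}^L|z_i^\top Bz_k'|.$$

Computing $\hat\psi$ requires neither $\pi$ nor $N$. Minimizing $f$ over the rescaled set $\{b/\hat\psi(b):b\in\mathcal M\}$ amounts to

$$\min_{b\in\mathcal M}\ f(b)/\hat\psi(b).\tag{6}$$

**Theorem 7.** *Let $\mathcal M\subset\mathbb S^8$ and $t\ge1$. With probability at least $1-e^{-t}$, the following implication holds: if*

$$Nc_{\rm in}\,\psi(b^*)>C\sqrt{tL},$$

*then $\hat\psi>0$ on $\mathcal M$ and every global minimizer of* (6) *is $\pm b^*$.*

The scenes of Remark 3 have $\psi(b^*)>0$. For each of them, on the order of $\sqrt L$ correct matches among $L$ therefore suffice.

## 6 Conclusion and Discussion

Condition (3) settles what the slope and the oscillation of the outlier cost imply about recovery on a symmetric manifold. For random outliers, the tolerance depends on whether $b^*$ minimizes their expected cost on the manifold. This explains the advantage of $\mathcal M_E$ over $\mathbb S^8$.

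Our results concern global minimizers and noiseless inliers. We do not prove that an efficient algorithm reaches these thresholds or solves (6). In the quadratic regime we determine the order in $N$, but not the constant.

## A Proofs

### A.1 Proofs of the Deterministic Guarantees

*Proof of Theorem 1.* **Bounding the outlier cost.** Let $\zeta$ be a smooth unit-speed curve in $\mathcal M$. The zeros of $o_j^\top\zeta$ at which its derivative is nonzero are isolated. Hence, almost everywhere,

$$(G\circ\zeta)'=\sum_j\operatorname{sign}(o_j^\top\zeta)\,o_j^\top\zeta',$$

which is at most $M\eta$ in absolute value. So $G$ is $M\eta$-Lipschitz for $\operatorname{dist}$.

Given $b\notin\mathcal Z$, take a nearest $z\in\mathcal Z$, or any $z\in\mathcal Z$ if $d(b)=\infty$. By (3),

$$G(z)-G(b)\le M\min\{\eta d(b),\Delta\}<F(b).$$

Thus $f(z)<f(b)$.

**Deriving (3) from the earlier conditions.** Under (1), condition (2) holds with $\theta_0$ slightly larger than $\arcsin(M\bar\Delta/(Nc_{\rm in}))$. Assume (2), which forces $c_{\rm in}>0$, and suppose that $b\notin\mathcal Z$ violates (3).

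Choose $\lambda\in(M\eta,M\bar\eta)$. Following the idea of Ekeland (1974), let $p$ minimize $F+\lambda\operatorname{dist}(\cdot,b)$ on the component of $b$. Then

$$F(p)+\lambda\operatorname{dist}(p,b)\le F(b).$$

If $p\in\mathcal Z$, then $0<d(b)<\infty$ and $\lambda d(b)\le F(b)\le M\eta d(b)$, which is impossible. Moreover, $F(p)\le M\Delta<Nc_{\rm in}\sin\theta_0$. Therefore $\theta:=\theta(p)$ lies in $(0,\theta_0)$.

Minimality of $p$ gives $\max_{g\in\partial F(p)}g^\top v\ge-\lambda$ for all $v$ in the unit ball of $T_p\mathcal M$. By the minimax theorem, some $g\in\partial F(p)$ has $\|\Pi_pg\|_2\le\lambda$.

We bound this norm from below as in Lemma 6 of [OR]. Write $p=\sin\theta\,u\pm\cos\theta\,b^*$ with $u\perp b^*$ a unit vector. Then $g\perp b^*$ and $g^\top u=F(u)\ge Nc_{\rm in}$. The unit vector $e=\cos\theta\,u\mp\sin\theta\,b^*$ is orthogonal to $p$, and $g^\top e\ge Nc_{\rm in}\cos\theta$. Splitting $p^\perp$ into $T_p\mathcal M$ and its orthogonal complement gives

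$$\|\Pi_pg\|_2^2\ge N^2\big(c_{\rm in}^2\cos^2\theta-\gamma_{{\rm in},\theta_0}^2\big)\ge M^2\bar\eta^2>\lambda^2,$$

a contradiction. ∎

*Proof of Theorem 2.* **Choosing the outlier cost.** Take $\lambda'\in(0,\lambda)$ and $\omega'\in(0,\omega)$ such that $\varphi_0=\min\{\lambda'd,\omega'\}$ satisfies $\varphi_0(b_0)>F(b_0)$. This function is even, is $\lambda'$-Lipschitz, and vanishes on $\mathcal Z$.

For any $\epsilon>0$, a $\lambda'$-Lipschitz function on a compact Riemannian manifold is uniformly within $\epsilon$ of a smooth function with gradient norm at most $\lambda'+\epsilon$ (Greene & Wu, 1979). Extend such an approximation of $\varphi_0$ to the sphere using a tubular neighborhood and a cutoff, keeping its values in $[-\epsilon,\omega'+\epsilon]$. Approximate the extension in $C^1$ by a polynomial, and take the even part. For small errors, we obtain an even polynomial $\varphi$ with

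$$\max_{\mathbb S^{D-1}}\varphi-\min_{\mathbb S^{D-1}}\varphi<\omega,\qquad \max_{b\in\mathcal M}\|\Pi_b\nabla\varphi(b)\|_2<\lambda,\qquad \varphi(b_0)-\max_{\mathcal Z}\varphi>F(b_0).\tag{7}$$

**Realizing it by outliers.** The cosine transform $q\mapsto\int|o^\top b|\,q(o)\,do$ multiplies the spherical harmonics of each even degree by a nonzero constant (Groemer, 1996, §3.4). So $-\varphi$ is the transform of an even polynomial $q$. Adding a constant makes $q$ positive, and the transform becomes $A-\varphi$ for some constant $A$.

Let $m=\int q$, and take the first $M=\lfloor km\rfloor$ points of an i.i.d. sequence with density $q/m$. Almost surely they are in general position and none is orthogonal to $b^*$. Halfspaces form a VC class, so the uniform law of large numbers gives, almost surely,

$$\frac Gk\to A-\varphi,\qquad \frac1k\,\Pi_b\sum_j\operatorname{sign}(o_j^\top b)o_j\to-\Pi_b\nabla\varphi(b),$$

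uniformly on the sphere and on $\mathcal M$, respectively. Since $D/k\to0$, the first two inequalities in (7) give the required bounds for large $k$. The objective divided by $k$ converges uniformly to $F+A-\varphi$. By the third inequality, its value at $b_0$ is eventually below its minimum over $\mathcal Z$. ∎

*Proof of Corollary 3.* Condition (4) forces $c_{\rm in}>0$. For $b\in\mathcal M^\circ$, put $\theta=\theta(b)$ and $a=\min\{\eta d(b),\Delta\}$. Then $a\cos\theta\le\kappa\eta\sin\theta$ and $a\sin\theta\le\Delta\sin\theta$. Squaring and adding gives

$$Ma\le M\sqrt{\Delta^2+\kappa^2\eta^2}\,\sin\theta<Nc_{\rm in}\sin\theta\le F(b),$$

which is (3).

Letting $b\to b^*$ shows that $\kappa\ge1$. For the upper bound, it suffices to join $b$ to $\pm b^*$ by a path whose length $\ell$ satisfies $\cos^2\theta\,(1+\ell^2)\le1$. On a great subsphere, $\ell=\theta$ works.

**Rotations.** If the relative rotation has angle $\alpha\in[0,\pi]$, then $\cos\theta=|1+2\cos\alpha|/3$, and there is a path with $\ell^2=2\alpha^2/3$. For $\alpha\ge\pi/2$, the product is at most $(1+2\pi^2/3)/9<1$. Otherwise let $u=\sin^2(\alpha/2)\le1/2$. Using $\alpha/2\le\tan(\alpha/2)$, the product is at most

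$$\frac{(1-4u/3)^2(1+5u/3)}{1-u}=\frac{1-u-\frac83u^2+\frac{80}{27}u^3}{1-u}\le1.$$

**A path in the essential manifold.** By symmetry, take $b^*=J/\sqrt2$, and write $b=UJV^\top/\sqrt2$. Let $\alpha,\alpha'$ be the angles from $e_3$ to $Ue_3$ and $Ve_3$. Right multiplication of both $U$ and $V$ by $\operatorname{diag}(1,-1,-1)$ preserves $b$ and replaces both angles by their supplements. So we may assume $\alpha+\alpha'\le\pi$. Then

$$b=e^{\Omega}Z_\phi Je^{-\Omega'}/\sqrt2.$$

Here $\Omega,\Omega'$ generate rotations by $\alpha,\alpha'$ about axes in $e_3^\perp$, and $Z_\phi$ is the rotation by $\phi$ about $e_3$. Since $Z_{\phi+\pi}J=-Z_\phi J$ and $\mathcal M_E=-\mathcal M_E$, we may assume $|\phi|\le\pi/2$.

Scale $\Omega,\Omega',\phi$ by a common parameter in $[0,1]$. After removing the outer rotations, the three terms of the velocity are orthogonal: they lie in the off-diagonal third row, the off-diagonal third column, and the upper $2\times2$ block. This path therefore has

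$$\ell^2=\phi^2+r^2,\qquad r^2=\frac{\alpha^2+\alpha'^2}2=x^2+y^2,$$

where $x=(\alpha+\alpha')/2$ and $y=|\alpha-\alpha'|/2$ satisfy $0\le y\le x\le\pi/2$.

The upper block of $e^\Omega$ is $\cos^2(\alpha/2)I+\sin^2(\alpha/2)S$ for a planar reflection $S$, and likewise for $e^{\Omega'}$. A reflection times a rotation has trace zero. Expanding $\langle b,b^*\rangle$ thus gives

$$\cos\theta\le p\cos\phi+q,\qquad p=\Big(\frac{\cos y+\cos x}2\Big)^2,\quad q=\Big(\frac{\cos y-\cos x}2\Big)^2.$$

It remains to prove that $\Phi(\phi):=(p\cos\phi+q)^2(1+r^2+\phi^2)\le1$ on $[0,\pi/2]$. This is trivial if $p=0$, so assume $p>0$.

**Reduction to $\phi=0$.** Put $m=q/p$. Then $m\le\tan^4(x/2)\le\min\{1,r^2\}$. The inequality $(1+m)\sin\phi\ge\phi(\cos\phi+m)$ is affine in $m$ and holds at $m=0$ and $m=1$. Hence, on $(0,\pi/2)$,

$$\tfrac12(\log\Phi)'=-\frac{\sin\phi}{\cos\phi+m}+\frac{\phi}{1+r^2+\phi^2}\le-\frac\phi{1+m}+\frac\phi{1+r^2}\le0.$$

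**The case $\phi=0$.** Let $w=\sin^2x+\sin^2y\in[0,2]$, so that $p+q=1-w/2$. The series $\arcsin^2\sqrt u=u+u^2/3+\cdots$ has positive coefficients with sum $\pi^2/4$, and $\pi^2/4-4/3<7/6$. Applying this to $u=\sin^2x$ and $u=\sin^2y$ gives $r^2\le w+w^2/3+7w^3/6$. Therefore

$$\Phi(0)\le\Big(1-\frac w2\Big)^2\Big(1+w+\frac{w^2}3+\frac{7w^3}6\Big)=1-\frac{w^2}{24}\big(10-26w+26w^2-7w^3\big).$$

On $[0,1]$, the last bracket is at least $10-26w+19w^2>0$. At $w=1+h$ with $h\in[0,1]$, it equals $3+5h+5h^2-7h^3>0$. ∎

### A.2 Proofs for Random Outliers

Write $\|X\|_{\rm sg}=\inf\{K>0:\mathbb Ee^{X^2/K^2}\le2\}$. Let $w(T)=\mathbb E\sup_{u\in T}g^\top u$ for a standard Gaussian vector $g$. All suprema below can be restricted to countable sets by continuity. We use three known results.

- **(F1)** If $T\subset\mathbb R^n$ is bounded and $\|Y(u)-Y(u')\|_{\rm sg}\le K\|u-u'\|_2$ on $T$, then $\mathbb E\sup_{u,u'\in T}|Y(u)-Y(u')|\le CKw(T)$. This is Talagrand's theorem, as stated in Liaw et al. (2016, Theorem 4.1).
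- **(F2)** Every bounded $T\subset\mathbb R^n$ lies in a sum $T_1+T_2$ such that $\sup_{u\in T_1}\|u\|_1$ and $w(T_2)$ are at most $C\,\mathbb E\sup_{u\in T}\varepsilon^\top u$ (Bednorz & Latała, 2014, Theorem 1.1).
- **(F3)** Let $W=\sup_h|\sum_{j\le n}h(o_j)|$, where the $o_j$ are i.i.d. and each $h$ is centered, with $|h|\le U$ and $n\mathbb Eh^2\le\sigma^2$. With probability at least $1-e^{-t}$, we have $W\le\mathbb EW+\sqrt{2t(\sigma^2+2U\mathbb EW)}+Ut/3$ (Bousquet, 2002).

For a fixed $r$, the next lemma is the usual contraction principle. Exact recovery needs all values of $r$ at once.

**Lemma 8 (Contraction at all scales).** *For $a\in\mathbb R^n$, define*

$$Y(u)=\sup_{r>0}\Big|\sum_j\varepsilon_j\frac{|a_j+ru_j|-|a_j|}{r}\Big|.$$

*For every bounded $T\subset\mathbb R^n$, we have $\mathbb E\sup_{u\in T}Y(u)\le C\,\mathbb E\sup_{u\in T}|\varepsilon^\top u|$.*

*Proof.* Let $\chi$ be the sign function with $\chi(0)=1$, and put $\delta=u-u'$. Integrating the derivative of the absolute value gives

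$$|Y(u)-Y(u')|\le\int_0^1\sup_{r>0}\Big|\sum_j\varepsilon_j\delta_j\,\chi\big(a_j+r(u_j'+\tau\delta_j)\big)\Big|\,d\tau.\tag{8}$$

Fix $\tau$. As $r$ increases, the $j$th sign starts at some value $\chi_j$ and changes at most once. Order the indices so that, for every $r$, those that have changed form an initial segment. This order does not depend on $\varepsilon$.

With $S_k=\sum_{j\le k}\varepsilon_j\delta_j\chi_j$, the sum in (8) equals $S_n-2S_k$ for some $k$. The integrand is thus at most $3\max_k|S_k|$. The inequalities of Lévy and Hoeffding give

$$\mathbb P\big(\max_k|S_k|>x\big)\le4e^{-x^2/(2\|\delta\|_2^2)}.$$

Integrating in $\tau$ yields $\|Y(u)-Y(u')\|_{\rm sg}\le C\|u-u'\|_2$ on all of $\mathbb R^n$. Inequality (8) also gives $|Y(u)-Y(u')|\le\|u-u'\|_1$.

Apply (F2) to $T\cup\{0\}$. Since $Y(0)=0$,

$$\sup_TY\le2\sup_{u\in T_1}\|u\|_1+\sup_{u,u'\in T_2}|Y(u)-Y(u')|.$$

Now apply (F1) to $T_2$. ∎

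**Lemma 9 (Uniform deviation).** *Let $o_1,\dots,o_n$ be i.i.d. unit vectors, and let $V$ lie in the centered ball of radius $B$. Define*

$$h_{v,r}(o)=\frac{|o^\top(b^*+rv)|-|o^\top b^*|}{r},\qquad W=\sup_{v\in V,\,r>0}\Big|\sum_j\big(h_{v,r}(o_j)-\mathbb Eh_{v,r}\big)\Big|,$$

*and $\mathcal R_V=\mathbb E\sup_{v\in V}|\sum_j\varepsilon_jo_j^\top v|$. For $t\ge1$, with probability at least $1-e^{-t}$,*

$$W\le C\min\{\sqrt t\,\mathcal R_V+tB,\ B\sqrt{tn}\}.$$

*Proof.* Symmetrization and Lemma 8, applied conditionally on the $o_j$, give $\mathbb EW\le C\mathcal R_V$. Since $|h_{v,r}(o)|\le|o^\top v|\le B$, (F3) applies with $U=2B$ and $\sigma=\sup_v\sigma_v$, where $\sigma_v^2=n\mathbb E(o^\top v)^2$.

Suppose $\sigma_v\ge B$. Then $S=\sum_j\varepsilon_jo_j^\top v$ satisfies $\mathbb ES^4\le3\sigma_v^4+B^2\sigma_v^2\le4\sigma_v^4$. Hölder's inequality gives $\mathbb E|S|\ge\sigma_v/2$. Hence $\sigma\le\max\{B,2\mathcal R_V\}$, and the first bound follows.

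We also have $\mathcal R_V\le B\,\mathbb E\|\sum_j\varepsilon_jo_j\|_2\le B\sqrt n$. This gives the second bound for $t\le n$. For $t>n$, use $W\le2nB$. ∎

*Proof of Theorem 4.* We have $\|\tilde b-b^*\|_2\le\sqrt2\sin\theta(b)$, so $\|v_b\|_2\le B:=\sqrt2/(Nc_{\rm in})$. Moreover,

$$\frac{G(b)-G(b^*)}{F(b)}=\sum_jh_{v_b,F(b)}(o_j).$$

Thus $|\rho-\beta M/N|\le W$ for $V=\{v_b:b\in\mathcal M^\circ\}$, and Lemma 9 applies. If $b^*$ minimizes $\psi$, then $\beta\le0$, which gives the last claim. ∎

*Proof of Corollary 5.* (i) We have $0<\psi(b^*)-\min_{\mathcal M}\psi\le\beta\le\sqrt2/c_{\rm in}$. Apply Theorem 4 with $t=\sqrt N$. Below the threshold the error is $O(N^{-1/4})$. Above it, the error divided by $\beta M/N$ is $O(N^{-1/4})$.

(ii) The first claim follows from Theorem 4. For (5), put $\xi_j=\operatorname{sign}(o_j^\top b^*)\,o_j^\top v$. Since $\mathbb P(o^\top b^*=0)=0$, the function $\psi$ is differentiable at $b^*$, and minimality gives $\mathbb E\xi_j=0$. Also $\mathbb E\xi_j^2=s^2$ and $\mathbb E|\xi_j|^3\le s^2$.

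The directional derivatives of $f$ at $b^*$ along $\pm v$ are $F(v)\pm\sum_j\xi_j$. A local minimum therefore requires $|\sum_j\xi_j|\le F(v)\le N$. By the Berry–Esseen theorem, this event has probability at most $CN/(s\sqrt M)$, for all $N,M\ge1$. ∎

### A.3 Proofs for Essential Matrices

*Proof of Theorem 6.* For uniform mismatches, $\psi(B)=\frac12\mathbb E\|Bz'\|_2$. Hence

$$\psi=\frac{\pi}{8\sqrt2}\ \text{ on }\mathcal M_E,\qquad \psi(uu'^\top)=\frac14\ \text{ for unit }u,u',\qquad \psi(I/\sqrt3)=\frac1{2\sqrt3}.$$

Part (i) follows from Theorem 4 and (5), since $\mathbb P(o^\top b^*=0)=0$ and $s^2=1/9$.

For (ii), the average of $F(uu'^\top)$ over independent uniform $u,u'$ is $N/4$. So some fixed unit rank-one matrix $b_1$ has $F(b_1)\le N/4\le0.025M$.

Next, $Nc_{\rm in}\le F(v)$ for every unit $v\in T_{b^*}\mathcal M_E$, by taking limits along curves. This space has dimension five, and the mean absolute value of a coordinate on $\mathbb S^4$ is $3/8$. Averaging over $v$ gives $Nc_{\rm in}\le3N/8\le0.0375M$. On the other hand,

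$$\mathbb E\big[G(b^*)-G(b_1)\big]>0.0276M,\qquad \mathbb E\big[G(I/\sqrt3)-G(b_1)\big]>0.0386M.$$

By Hoeffding's inequality, with probability at least $1-2e^{-cM}$ these differences exceed $0.025M$ and $0.0375M$, respectively. The first event gives $f(b_1)<f(b^*)$. The second gives $M\bar\Delta>Nc_{\rm in}$, which rules out both (1) and (2). ∎

*Proof of Theorem 7.* Condition on $\pi$. For a function $H$ on $\mathcal M$, define the norm

$$[H]=|H(b^*)|+\sup_{b\in\mathcal M^\circ}\frac{|H(b)-H(b^*)|}{\sin\theta(b)}.$$

Let $S(b)=\sum_{j\le n}(|o_j^\top b|-\psi(b))$, where the $o_j$ are independent copies of $z_1z_2'^\top$. Apply Lemma 9 to the ball of radius $\sqrt2$ with $r=\sin\theta(b)$, and apply Hoeffding's inequality at $b^*$. This gives $\|[S]\|_{\rm sg}\le C\sqrt n$.

**Handling the dependence.** We use the averaging and coloring arguments of Hoeffding (1963) and Janson (2004). For any permutation $\tau$, the edges $(i,\tau(i))$ with $\tau(i)\neq i$ form disjoint cycles. They can be split into three classes so that edges in one class share no index. Within a class, the matrices $z_iz_{\tau(i)}'^\top$ are independent copies of $z_1z_2'^\top$. Taking $\tau=\pi$ gives

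$$\big\|[G-M\psi]\big\|_{\rm sg}\le C\sqrt L.$$

The function $L(\hat\psi-\psi)$ is the average of $\sum_i(|z_i^\top Bz'_{\tau(i)}|-\psi(B))$ over the $L$ cyclic shifts $\tau$. Each nonidentity shift obeys the same bound. The identity contributes at most $4$ to the norm of the average. Hence, with probability at least $1-e^{-t}$,

$$[G-M\psi]+L[\hat\psi-\psi]\le u:=C\sqrt{tL}.$$

**Comparing the ratios.** Work on this event, and suppose $Nc_{\rm in}\psi(b^*)>4u$. Since $Nc_{\rm in}\le L$, we get $\hat\psi(b^*)\ge\psi(b^*)-u/L\ge\psi(b^*)/2$. On $\mathcal M^\circ$ we have $\hat\psi\ge F/L^2>0$.

Put $H=G-M\hat\psi$. Then $[H]\le u$ and $f/\hat\psi=M+(F+H)/\hat\psi$. If some $b\in\mathcal M^\circ$ had a ratio no larger than that of $b^*$, then

$$F(b)\le H(b^*)-H(b)+H(b^*)\,\frac{\hat\psi(b)-\hat\psi(b^*)}{\hat\psi(b^*)}.$$

The function $\hat\psi$ is even and $1$-Lipschitz, and $\psi(b^*)\le1$. So the right side is at most

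$$u\sin\theta(b)\Big(1+\frac{2\sqrt2}{\psi(b^*)}\Big)\le\frac{4u\sin\theta(b)}{\psi(b^*)}<Nc_{\rm in}\sin\theta(b).$$

This contradicts the definition of $c_{\rm in}$. ∎
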